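\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the Minimax Gram-Determinant Asymptotics\\
for Unit Decompositions of the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang proved that the Pe{\l}czy\'nski--Szarek bound on the largest Gram
determinant in a unit decomposition of the identity has the optimal
exponential rate for $\lfloor\alpha n\rfloor$ vectors in $\R^n$, with
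$\alpha>1$ fixed, and that normalised Haar frames attain this rate almost
surely. We give a short, self-contained proof of both statements. One
application of H\"older's inequality replaces the Haar frame by independent
Gaussian vectors, so that no estimate for its row lengths and no formula
for the moments of its minors is needed. The argument also gives an
explicit bound for every number $m\ge n+2$ of vectors.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{Makai1978} conjectured that every convex body in $\R^n$ has a linear
image whose volume is at least that of a regular simplex with the same
diameter. \citet{GMS2020} proposed to prove this by finding large simplices
in \emph{unit decompositions of the identity}, that is, in systems
\begin{equation}\label{eq:decomposition}
 \sum_{i=1}^m\lambda_i u_iu_i^\top=I_n,
 \qquad u_i\in\mathbb S^{n-1},\quad \lambda_i\ge0,
\end{equation}
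where repeated vectors are allowed. The simplex spanned by the origin and
$n$ of the $u_i$ has volume $\sqrt c/n!$, where $c$ is the Gram determinant
of those vectors. The problem is therefore to decide how small the largest
of these determinants can be.

It will be convenient to allow vectors of any length. Let $X$ be an
$m\times n$ matrix, $m\ge n$, with nonzero rows $x_1^\top,\dots,x_m^\top$.
For an $n$-set $B\subseteq\{1,\dots,m\}$, let $X_B$ be the square matrix
formed by the rows in $B$, and put
\[
 c_B(X)=\frac{\det(X_B)^2}{\prod_{i\in B}\|x_i\|^2},
 \qquad
 \cM(X)=\max_{|B|=n}c_B(X).
\]
Thus $c_B(X)$ is the Gram determinant of the unit vectors $x_i/\|x_i\|$,
$i\in B$. Let $\cD(m,n)$ be the infimum of $\cM(U)$ over all decompositions
\eqref{eq:decomposition}, where $U$ has rows $u_i^\top$. Conjecture~4.8 of
\citet{GMS2020}, which would imply Makai's conjecture, reads
\begin{equation}\label{eq:GMS}
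 \cD(d_n,n)=\frac{n+1}{2^n},\qquad d_n=\binom{n+1}2.
\end{equation}

The lemma of \citet{DR1950} gives $\cD(m,n)\ge n!/n^n$.
\citet[Proposition~2.1]{PS1991} improved the right-hand side to
\[
 L_{m,n}=\frac{m^n}{n^n\binom mn};
\]
other treatments are in \citet{FNZ2019} and \citet{GMS2020}.
\citet{Zhang2026} showed that random frames match this bound at the
exponential scale. By an $m\times n$ \emph{Haar frame} we mean a random
matrix $Q$ distributed as the first $n$ columns of a Haar element of
$O(m)$. Almost surely it has no zero row. Since $Q^\top Q=I_n$, its
normalised rows, weighted by the squared row lengths, then satisfy
\eqref{eq:decomposition}. Hence
\begin{equation}\label{eq:admissible}
 \cD(m,n)\le\cM(Q)\qquad\text{almost surely}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1.1]{Zhang2026}}]\label{thm:main}
Fix $\alpha>1$, and put $m_n=\lfloor\alpha n\rfloor$ and
$f_\alpha=(1-1/\alpha)^{\alpha-1}$. Then
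\[
 \cD(m_n,n)^{1/n}\longrightarrow f_\alpha.
\]
Moreover, if the $Q_n$ are $m_n\times n$ Haar frames on one probability
space, with any dependence between them, then
$\cM(Q_n)^{1/n}\to f_\alpha$ almost surely.
\end{theorem}

Our purpose is to give a simpler proof of this theorem. We deduce both
upper limits from one bound on an expectation.

\begin{theorem}\label{thm:mean}
If $n\ge1$, $m\ge n+2$ and $Q$ is an $m\times n$ Haar frame, then
\[
 \E\,\cM(Q)\le m^{2\sqrt n+2}\,L_{m,n}.
\]
\end{theorem}

Since this bound does not require a fixed ratio $m/n$, it can also be used
at $m=d_n$.

\begin{corollary}\label{cor:GMS}
If $r_n\ge n$ are integers with $r_n/n\to\infty$, then
$\cD(r_n,n)^{1/n}\to e^{-1}$. Furthermore, $\cD(d_n,n)<(n+1)/2^n$ for every
$n\ge20000$.
\end{corollary}

The limit, and the failure of \eqref{eq:GMS} for all sufficiently large
$n$, are Corollaries~1.2 and~1.3 of \citet{Zhang2026}, who points out that
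they can also be obtained from \citet[Theorem~5.1]{PS1991}. We add only the
explicit dimension, which we have not optimised.

Zhang's proof treats the numerator and the denominator of $c_B(Q)$
separately. For the denominator, chi-square tail inequalities bound all the
row lengths from below outside an exceptional event. For the numerator, the
moments of $\det(Q_B)^2$ are computed by the matrix-beta integral when
$m\ge2n$, and Jacobi's complementary-minor identity reduces the range
$n<m<2n$ to that case. We need none of these steps. Multiplying $Q$ by a
suitable independent matrix $T$ produces a Gaussian matrix, and changes the
whole ratio $c_B$ by $n+1$ factors whose individual laws do not depend on
$Q$. These factors are dependent, but H\"older's inequality asks only for
their means. What remains is a calculation with independent chi-square
variables.

Comparing Haar and Gaussian matrices by averaging over an independent
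factor is an established method for convex functions; see \citet{MP1981}
and \citet{Tropp2012}. The function $\cM$ is not convex for $n\ge2$, and our
contribution is the multiplicative comparison in Lemma~\ref{lem:comparison}.
From \citet{Zhang2026} we keep the construction, the use of a high moment
to control all selections, and the final appeal to the Borel--Cantelli
lemma. The Gaussian polar decomposition also occurs there, as the route to
the matrix-beta law. The facts about Gaussian determinants that we use are
classical \citep{Bartlett1933,Rouault2007}.

Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:comparison}
passes from Haar frames to Gaussian matrices, and Section~\ref{sec:moments}
estimates the two resulting expectations. The theorems follow in
Section~\ref{sec:main}, and the corollary in Section~\ref{sec:consequences}.

\section{The lower bound for arbitrary decompositions}\label{sec:lower}

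For completeness we include the known proof, as presented in
\citet[Section~2]{Zhang2026}.

\begin{proposition}\label{prop:lower}
For $m\ge n\ge1$, we have $\cD(m,n)\ge L_{m,n}$.
\end{proposition}

\begin{proof}
The trace of \eqref{eq:decomposition} is $\sum_i\lambda_i=n$. Expanding its
determinant by the Cauchy--Binet formula and applying Maclaurin's
inequality, we get
\[
 1=\sum_{|B|=n}c_B(U)\prod_{i\in B}\lambda_i
 \le\cM(U)\sum_{|B|=n}\prod_{i\in B}\lambda_i
 \le\cM(U)\binom mn\Bigl(\frac nm\Bigr)^n.\qedhere
\]
\end{proof}

For $m>n$, Stirling's formula gives, with an absolute implied constant,
\begin{equation}\label{eq:stirling}
 \log L_{m,n}=(m-n)\log\Bigl(1-\frac nm\Bigr)+O(\log m).
\end{equation}
In particular, $L_{m_n,n}^{1/n}\to f_\alpha$ in the setting of
Theorem~\ref{thm:main}.

\section{Comparing Haar frames with Gaussian matrices}\label{sec:comparison}

In this section and the next, $m\ge n+2$ and $G$ is an $m\times n$ matrix
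with independent standard Gaussian entries.

\subsection{The polar decomposition}

Almost surely $G$ has rank $n$, so we may write
\[
 G=QT,\qquad T=(G^\top G)^{1/2},\qquad Q^\top Q=I_n.
\]
We recall two standard properties of these factors.

\begin{lemma}\label{lem:polar}
The matrix $Q$ is a Haar frame independent of $T$. For every fixed unit
vector $u\in\R^n$, we have $\E\|Tu\|^2=m$.
\end{lemma}

\begin{proof}
Let $O$ be a Haar element of $O(m)$ independent of $G$. Then $OG$ has the
law of $G$, so its pair of factors $(OQ,T)$ has the law of $(Q,T)$. By right
invariance of Haar measure, $OQ$ is a Haar frame conditionally on $G$. It
is therefore a Haar frame independent of $T$. For the second assertion,
$\|Tu\|=\|Gu\|$, and $Gu$ is a standard Gaussian vector in $\R^m$.
\end{proof}

\subsection{The comparison inequality}

Suppose that the product of nonnegative random variables $Y_1,\dots,Y_k$ is
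almost surely equal to a constant $a$. Whatever their dependence,
H\"older's inequality gives
\begin{equation}\label{eq:holder}
 a=\Bigl(\E\prod_{j=1}^kY_j^{1/k}\Bigr)^k\le\prod_{j=1}^k\E Y_j.
\end{equation}

\begin{lemma}\label{lem:comparison}
With $G$ and $Q$ as above,
\[
 \E\,\cM(Q)\le m^n\cdot\E\bigl[\det(G^\top G)^{-1}\bigr]\cdot\E\,\cM(G).
\]
\end{lemma}

\begin{proof}
Fix a deterministic $m\times n$ matrix $X$ with nonzero rows $x_i^\top$.
Put $u_i=x_i/\|x_i\|$, and choose $B$ with $c_B(X)=\cM(X)$. Passing from $X$
to $XT$ multiplies $\det X_B$ by $\det T$ and, since $T$ is symmetric,
multiplies the length of the $i$-th row by $\|Tu_i\|$. Therefore
\[
 \cM(X)=c_B(XT)\cdot(\det T)^{-2}\cdot\prod_{i\in B}\|Tu_i\|^2.
\]
The left-hand side is a constant, so \eqref{eq:holder} applies to the $n+2$
factors on the right. The first is at most $\cM(XT)$, the second equals
$\det(G^\top G)^{-1}$, and each of the others has mean $m$. Thus
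\[
 \cM(X)\le m^n\cdot\E\bigl[\det(G^\top G)^{-1}\bigr]\cdot\E\,\cM(XT).
\]
Now integrate over $X$ with respect to the law of $Q$. Because $Q$ and $T$
are independent, the last factor integrates to $\E\,\cM(QT)=\E\,\cM(G)$.
\end{proof}

\section{Determinant moments for independent vectors}\label{sec:moments}

Let $Z_1,Z_2,\dots$ be independent, with $Z_k\sim\chi^2_k$. Their moments are
\[
 \E Z_k^s=\prod_{\ell=0}^{s-1}(k+2\ell)\quad(s=1,2,\dots),
 \qquad
 \E Z_k^{-1}=\frac1{k-2}\quad(k\ge3).
\]
A Gram determinant is the product of the squared distances from each vector
to the span of the preceding ones. For independent standard Gaussian
vectors in $\R^p$ and $j\le p$, the $j$-th squared distance has law
$\chi^2_{p-j+1}$ conditionally on the preceding vectors. Applied to the
columns of $G$, and to those of $G_B$ for a fixed $n$-set $B$, this gives
Bartlett's factorisations
\begin{equation}\label{eq:bartlett}
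 \det(G^\top G)\stackrel d=\prod_{k=m-n+1}^mZ_k,
 \qquad
 \det(G_B)^2\stackrel d=\prod_{k=1}^nZ_k.
\end{equation}

\begin{lemma}\label{lem:gaussian}
For $m\ge n+2$,
\[
 \E\bigl[\det(G^\top G)^{-1}\bigr]\le m^2\,\frac{(m-n)!}{m!},
 \qquad
 \E\,\cM(G)\le m^{2\sqrt n}\,\frac{n!}{n^n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bartlett}, the first expectation equals $(m-n-2)!/(m-2)!$,
which is at most $m^2(m-n)!/m!$.

For the second, fix an $n$-set $B$ and a positive integer $s$. The ratio
$c_B(G)$ depends only on the directions of the rows of $G$. It is therefore
independent of their squared lengths, which are independent copies of
$Z_n$. Together with \eqref{eq:bartlett} and $\E Z_n^s\ge n^s$, this yields
\[
 \E\,c_B(G)^s=\frac{\E\det(G_B)^{2s}}{(\E Z_n^s)^n}
 \le\frac1{n^{ns}}\prod_{\ell=0}^{s-1}\prod_{k=1}^n(k+2\ell)
 \le\Bigl(\frac{n!}{n^n}\Bigr)^s(n+1)^{s(s-1)}.
\]
In the last step we used $k+2\ell\le k(1+1/k)^{2\ell}$ and
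$\prod_{k=1}^n(1+1/k)=n+1$. There are at most $m^n$ sets $B$, so Jensen's
inequality gives
\[
 \E\,\cM(G)\le\Bigl(\sum_{|B|=n}\E\,c_B(G)^s\Bigr)^{1/s}
 \le m^{n/s}(n+1)^{s-1}\,\frac{n!}{n^n}.
\]
Take $s=\lceil\sqrt n\,\rceil$. Both $n/s$ and $s-1$ are then at most
$\sqrt n$, and $n+1\le m$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By Lemma~\ref{lem:polar}, we may take $Q$ to be the polar factor of $G$.
Lemmas~\ref{lem:comparison} and~\ref{lem:gaussian} then give
\[
 \E\,\cM(Q)\le m^n\cdot m^2\,\frac{(m-n)!}{m!}\cdot
 m^{2\sqrt n}\,\frac{n!}{n^n}=m^{2\sqrt n+2}L_{m,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Markov's inequality, the event $\cM(Q_n)>n^2\,\E\,\cM(Q_n)$ has
probability at most $n^{-2}$. The first Borel--Cantelli lemma, which holds
under any dependence, shows that almost surely only finitely many of these
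events occur. Also $m_n\ge n+2$ for large $n$, because $\alpha>1$. By
Proposition~\ref{prop:lower}, \eqref{eq:admissible} and
Theorem~\ref{thm:mean}, almost surely
\[
 L_{m_n,n}\le\cD(m_n,n)\le\cM(Q_n)\le n^2m_n^{2\sqrt n+2}L_{m_n,n}
\]
for all large $n$. The factor $n^2m_n^{2\sqrt n+2}$ is $e^{o(n)}$, so by
\eqref{eq:stirling} the $n$-th roots of both ends tend to $f_\alpha$. This
proves both limits.
\end{proof}

\section{Consequences for the simplex-selection conjecture}
\label{sec:consequences}

Taking expectations in \eqref{eq:admissible} and using
Theorem~\ref{thm:mean}, we obtain
\begin{equation}\label{eq:finite}
 \cD(m,n)\le m^{2\sqrt n+2}L_{m,n}\qquad(m\ge n+2).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:GMS}]
Appending a copy of $u_1$ with weight zero changes neither the sum in
\eqref{eq:decomposition} nor $\cM(U)$. Hence $\cD(m,n)$ is nonincreasing in
$m$. With $m=\min(r_n,n^2)$ and $n$ large, it follows that
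\[
 \frac{n!}{n^n}\le L_{r_n,n}\le\cD(r_n,n)\le\cD(m,n)
 \le n^{4\sqrt n+4}L_{m,n}.
\]
Since $m/n\to\infty$ and $m\le n^2$, Stirling's formula and
\eqref{eq:stirling} show that the $n$-th roots of both ends tend to $e^{-1}$.

Now let $n\ge20000$ and $m=d_n$, so that $n+2\le m\le n^2$. We have
$\prod_{j=0}^{n-1}(1-j/m)\ge1-\binom n2/m=2/(n+1)$ and
$n!/n^n\le\sqrt n\,e^{1-n}$. Consequently,
\[
 L_{m,n}=\frac{n!}{n^n}\prod_{j=0}^{n-1}\Bigl(1-\frac jm\Bigr)^{-1}
 \le\frac{n+1}2\,\sqrt n\,e^{1-n},
\]
and \eqref{eq:finite} gives
\[
 \frac{2^n}{n+1}\,\cD(d_n,n)\le n^{4\sqrt n+9/2}\Bigl(\frac2e\Bigr)^{n-1}.
\]
The right-hand side is less than one precisely when
\[
 \frac n{n-1}\Bigl(\frac{4\log n}{\sqrt n}+\frac{9\log n}{2n}\Bigr)<1-\log2.
\]
The expression on the left decreases for $n\ge8$ and is below $0.29$ at
$n=20000$, whereas $1-\log2>0.3$.
\end{proof}

\end{document}
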